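# Sharp Formulas for Subdifferentials of Sums of Convex Functions: Mackey Limits and an Osgood Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finitely many lower semicontinuous convex functions on a Banach space, every subgradient of the sum is known to be a weak\* limit of sums of subgradients $x_i^*$ taken at nearby points $x_i$, with $\operatorname{diam}(x_1,\dots,x_k)\max_i\|x_i^*\|\to0$. We show, still without any qualification condition, that the convergence can be made uniform on weakly compact sets. At the same time, $\max_i\|x_i^*\|$ can be replaced by $\varphi(\max_i\|x_i^*\|)$ for any prescribed positive nondecreasing $\varphi$ with $\int^\infty dt/\varphi(t)=\infty$. Both improvements are sharp in every nonzero Banach space: if the formula is to hold for all families, then the integral must diverge, and no finer topology of uniform convergence on a class of bounded sets can be used. The same estimate holds in the strong formula whenever that formula is valid.

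*Keywords:* Subdifferential, convex function, fuzzy sum rule, Mackey topology, Osgood condition

*Mathematics Subject Classification:* 49J52, 52A41, 46B10

## 1. Introduction

The starting point of this paper is the qualification-free calculus of convex subdifferentials due to Hiriart-Urruty and Phelps [10], Attouch, Baillon and Théra [1], Thibault [16, 17, 18] and Penot [14], in the form given by Jules and Lassonde [11]. Our aim is to find out how accurate such a calculus can be.

Let $f_1,\dots,f_k$ be lower semicontinuous convex functions on a Banach space $X$ whose domains have a common point. The formula in question is

$$\partial\Big(\sum_{i=1}^k f_i\Big)(x)=\tau\text{–}\limsup_{x_i\xrightarrow{+}x}\ \sum_{i=1}^k\partial f_i(x_i).\tag{1}$$

Its right-hand side consists of $\tau$-limits of sums of subgradients $x_i^*\in\partial f_i(x_i)$, where $x_i\to x$ under requirements recalled in Section 2. The individual subgradients may be unbounded. The essential requirement offsets their size by the closeness of the base points:

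$$\operatorname{diam}(x_1,\dots,x_k)\,\max_i\|x_i^*\|\longrightarrow0.\tag{2}$$

Jules and Lassonde proved that (1) always holds for the weak\* topology [11, Theorem 4.1]. They also proved it for the norm topology under a decoupling condition, which is automatic in reflexive spaces [11, Theorem 4.3 and Corollary 4.4].

Later work has developed the decoupling conditions [7, 13], extended them to infinite sums [9], and characterized the pairs of convex functions for which a norm formula holds at every point [3]. To our knowledge, weak\* convergence together with (2) has remained the most accurate conclusion available for arbitrary families in arbitrary Banach spaces.

We improve the topology and the estimate simultaneously. Let $\Phi$ be a nonnegative function of two variables, nondecreasing in each, and add to (2) the requirement

$$\Phi\Big(\operatorname{diam}(x_1,\dots,x_k),\ \max_i\|x_i^*\|\Big)\longrightarrow0.\tag{3}$$

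Suppose that $X\ne\{0\}$ and that $\tau$ is the topology of uniform convergence on a class of bounded sets covering $X$. Our main result, Theorem 4.1, says that the resulting formula holds for all families if and only if

- the sets of the class are relatively weakly compact, and
- for each $\varepsilon>0$, the region $\{(s,t)\in[0,1]\times[0,\infty)\mid\Phi(s,t)\le\varepsilon\}$ has infinite area.

For example, one may always take the Mackey topology and $\Phi(s,t)=st\log(e+t)$. The choice $\Phi(s,t)=st\log^p(e+t)$ with $p>1$ fails already on the real line. In a reflexive space the Mackey topology is the norm topology, so a single statement contains both unconditional formulas of [11].

Section 2 treats the inclusion "$\supset$" and the obstructions to equality. Section 3 treats the inclusion "$\subset$" through a fuzzy rule that does not require convexity. Section 4 collects the sum formulas and determines the possible rates of approximation.

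**Notation.** Spaces are real Banach spaces, $B_r(x)$ is a closed ball, and $B=B_1(0)$. Functions take values in $\mathbb R\cup\{\infty\}$, lsc means lower semicontinuous, and $\delta_C$ is the indicator function of $C$. For a convex function, $\partial$ is the subdifferential of convex analysis, which we identify with its graph. The Fréchet subdifferential is denoted by $\partial^F$.

A *disc* is a nonempty closed bounded convex symmetric set $K\subset X$. We put $p_K(x^*)=\sup_{u\in K}\langle x^*,u\rangle$. A *bornology* is a family $\beta$ of discs that covers $X$ and is directed upward by inclusion. The seminorms $p_K$, $K\in\beta$, define a topology $\tau_\beta$ on $X^*$. Every topology of uniform convergence on a class of bounded sets covering $X$ has this form.

The finite-dimensional discs give the weak\* topology $w^*$, the weakly compact discs give the *Mackey topology* $\mu^*$, and all discs give the norm topology. In infinite dimensions, $\mu^*$ is strictly finer than $w^*$.

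A *profile* is a nonincreasing integrable function $D:[0,\infty)\to[0,\infty)$. Every profile satisfies $\lambda D(\lambda)\le2\int_{\lambda/2}^\lambda D\to0$ as $\lambda\to\infty$.

## 2. Closures of sums of convex subdifferentials

### 2.1. Closures with a prescribed coupling

A *coupling function* is a map $\Phi:[0,\infty)^2\to[0,\infty]$ that is nondecreasing in each variable. For $\varepsilon>0$ set

$$\omega_\varepsilon(t)=\sup\{s\in[0,1]\mid\Phi(s,t)\le\varepsilon\},\qquad\sup\emptyset=0.$$

This function is nonincreasing. We call $\Phi$ an *Osgood coupling* if

$$\int_0^\infty\omega_\varepsilon(t)\,dt=\infty\quad\text{for every }\varepsilon>0.$$

This is the area condition of the introduction.

If $\varphi$ is nondecreasing and positive on $(0,\infty)$, then $\Phi(s,t)=s\varphi(t)$ is an Osgood coupling exactly when $\int_1^\infty dt/\varphi(t)=\infty$. Likewise, $\Phi(s,t)=\varphi(s)t$ is one exactly when $\int_0^1ds/\varphi(s)=\infty$. These are Osgood's conditions from the theory of differential equations.

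For nets $(x_{i,\nu},x^*_{i,\nu})_\nu\subset\partial f_i$, $i=1,\dots,k$, write

$$s_\nu^*=\sum_ix^*_{i,\nu},\qquad d_\nu=\operatorname{diam}(x_{1,\nu},\dots,x_{k,\nu}),\qquad\ell_\nu=\max_i\|x^*_{i,\nu}\|,$$

$$c_\nu=\sum_i\big(f_i(x_{i,\nu})-\langle x^*_{i,\nu},x_{i,\nu}-x\rangle\big).$$

Given a topology $\tau$ on $X^*$, consider the following properties:

- (i) $x_{i,\nu}\to x$ and $f_i(x_{i,\nu})\to f_i(x)$ for all $i$;
- (ii) $s^*_\nu\to x^*$ for $\tau$;
- (iii) $d_\nu\ell_\nu\to0$, and $\langle s^*_\nu,x_{i,\nu}-x\rangle\to0$ for all $i$;
- (iv) $\Phi(d_\nu,\ell_\nu)\to0$;
- (d) $x_{i,\nu}\to x$ for all $i$, and $\sum_if_i(x)\le\limsup_\nu c_\nu$.

Let $L^+_\tau(x)$ be the set of $x^*$ for which some nets satisfy (i)–(iii). This is the right-hand side of (1). Define $L^\Phi_\tau(x)$ in the same way using (i)–(iv), and $L^d_\tau(x)$ using (ii) and (d). The sets $L^+_\tau(x)$ and $L^d_\tau(x)$ are the smallest and the largest of the five closures compared in [11, Proposition 2.3].

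### 2.2. An upper estimate for the closures

For $x\in\bigcap_i\operatorname{dom}f_i$, $x^*\in X^*$ and a disc $K$, define the *defect*

$$\Delta_K(x,x^*)=\lim_{\delta\searrow0}\ \sup\Big\{\langle x^*,u\rangle-\sum_i\big(f_i(y_i)-f_i(x)\big)\ \Big|\ u\in K,\ \sum_i\|y_i-x-u\|\le\delta\Big\}.\tag{4}$$

It belongs to $[0,\infty]$ and is nondecreasing in $K$. It is a version, relative to $x+K$, of the uniform infimum of [12].

**Proposition 2.1.** *Let $f_1,\dots,f_k$ be lsc convex functions whose domains have a common point. Let $\Phi$ be a coupling function and $\tau$ a topology finer than $w^*$. For every $x\in X$,*

$$L^\Phi_\tau(x)\subset L^+_\tau(x)\subset L^d_\tau(x)\subset\partial\Big(\sum_if_i\Big)(x).$$

*If $\beta$ is a bornology and $x^*\in L^d_{\tau_\beta}(x)$, then $\Delta_K(x,x^*)=0$ for all $K\in\beta$.*

**Proof.** The first inclusion is trivial. The other two come from [11], and we recall the argument. Under (iii),

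$$\sum_i\langle x^*_{i,\nu},x_{i,\nu}-x\rangle=\sum_i\langle x^*_{i,\nu},x_{i,\nu}-x_{1,\nu}\rangle+\langle s^*_\nu,x_{1,\nu}-x\rangle\to0.$$

Thus (i) and (iii) imply (d).

Now assume (ii) and (d). Adding the subgradient inequalities gives, for all $u,y_1,\dots,y_k\in X$,

$$\sum_if_i(y_i)\ge c_\nu+\langle s^*_\nu,u\rangle-\ell_\nu\sum_i\|y_i-x-u\|.\tag{5}$$

Take $y_i=x+u$ and pass to the upper limit. This shows that $\sum_if_i(x)$ is finite and that $x^*\in\partial(\sum_if_i)(x)$.

Finally, fix $\nu$, insert (5) into (4), and let $\delta\searrow0$. We obtain

$$\Delta_K(x,x^*)\le\sum_if_i(x)-c_\nu+p_K(s^*_\nu-x^*).$$

If $\tau=\tau_\beta$ and $K\in\beta$, the lower limit of the right-hand side is at most $0$. □

### 2.3. Closures that miss some subgradients

We first examine the coupling function.

**Lemma 2.2.** *For every profile $D$ there is an lsc convex function $g$ on $\mathbb R$ with $\operatorname{dom}g=[0,\infty)$, $g(0)=0$ and $\partial g(0)=\emptyset$, which is differentiable on $(0,\infty)$ and satisfies*

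$$g(s)\le0,\qquad g'(s)\le0,\qquad s>D(|g'(s)|)\qquad(s>0).$$

**Proof.** Put $W(t)=e^{-t}+\int_{t-1}^tD(\max(v,0))\,dv$ for $t\ge0$. This function is continuous, strictly decreasing and integrable, and $W>D$. Let $\theta=W^{-1}$ on $(0,W(0)]$ and $\theta=0$ on $(W(0),\infty)$.

Then $\theta$ is continuous and nonincreasing, $\theta(0+)=\infty$, and $\int_0^\infty\theta=\int_0^\infty W<\infty$. Moreover, $s\ge W(\theta(s))>D(\theta(s))$ for $s>0$. Take $g(s)=-\int_0^s\theta$ for $s\ge0$ and $g(s)=\infty$ for $s<0$. □

**Proposition 2.3.** *Let $X\ne\{0\}$, and let $\Phi$ be a coupling function that is not an Osgood coupling. There are lsc convex functions $f_1,f_2$ on $X$ such that $0\in\partial(f_1+f_2)(0)$, while $L^\Phi_\tau(0)=\emptyset$ for every topology $\tau$.*

**Proof.** Choose $\varepsilon>0$ such that $\omega_\varepsilon$ is a profile, and let $g$ be given by Lemma 2.2 for $D=\omega_\varepsilon$. Fix $e^*\in X^*$ of norm one and set

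$$f_1=g\circ e^*,\qquad f_2=\delta_{\{e^*\le0\}}.$$

The sum is $\delta_{\ker e^*}$, so $0\in\partial(f_1+f_2)(0)$.

Let $(x_i,x_i^*)\in\partial f_i$ with $\|x_1\|\le1$, and put $s=\langle e^*,x_1\rangle$. Since $\partial g(0)=\emptyset$, we have $0<s\le1$ and $x_1^*=g'(s)e^*$. Also $\|x_1-x_2\|\ge s$. As $s>\omega_\varepsilon(|g'(s)|)$, it follows that

$$\Phi\big(\|x_1-x_2\|,\max_i\|x_i^*\|\big)\ge\Phi(s,|g'(s)|)>\varepsilon.$$

Hence (i) and (iv) cannot both hold at $x=0$. □

We turn to the topology.

**Proposition 2.4.** *Assume one of the following:*

- (a) *$\tau=\tau_\beta$, and some $K\in\beta$ is not weakly compact;*
- (b) *$X$ is separable, and $\tau$ is a locally convex topology between $w^*$ and the norm topology that is not coarser than $\mu^*$.*

*Then there are a closed convex cone $C$, a closed half-space $H$ and $x^*\in\partial(\delta_C+\delta_H)(0)$ such that $x^*$ lies outside the $\tau$-closure of $\bigcup_{y,z\in X}\big(\partial\delta_C(y)+\partial\delta_H(z)\big)$.*

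**Proof.** (1) We find a $\tau$-continuous $\xi\in X^{**}$ and a bounded sequence $(v_n^*)$ with a weak\* cluster point $v^*$ such that

$$\xi(v_n^*)\to a\ne\xi(v^*).\tag{6}$$

In case (a), we use Grothendieck's criterion [8]. A bounded set $K$ is relatively weakly compact if and only if, for all sequences $(u_m)\subset K$ and all bounded sequences $(v_n^*)\subset X^*$, the two iterated limits of $\langle v_n^*,u_m\rangle$ agree whenever they exist. Our disc $K$ is weakly closed, so there are such sequences with different iterated limits.

Let $\xi\in X^{**}$ and $v^*\in X^*$ be weak\* cluster points of $(u_m)$ and $(v^*_n)$. The two iterated limits are $\lim_n\xi(v_n^*)$ and $\xi(v^*)$, which gives (6). Since $|\xi|\le p_K$, the functional $\xi$ is $\tau$-continuous.

In case (b), the Mackey–Arens theorem provides a $\tau$-continuous $\xi\in X^{**}\setminus X$. By the Krein–Šmulian theorem, $\xi$ is not weak\* continuous on the dual unit ball. That ball is weak\* metrizable, so (6) holds along a weak\* convergent sequence.

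(2) Choose $e^*$ with $\xi(e^*)=1$, and put

$$z_n^*=v_n^*-\xi(v_n^*)e^*,\qquad x^*=v^*-ae^*.$$

The sequence $(z_n^*)$ is bounded, lies in $\ker\xi$, and has $x^*$ as a weak\* cluster point. On the other hand, $\xi(x^*)\ne0$. In particular, not all the $z_n^*$ vanish.

The set $Q=\{\sum_n2^{-n}t_nz_n^*\mid|t_n|\le1\}$ is a norm compact convex symmetric subset of $\ker\xi$. Pick $h^*\in\ker\xi\setminus Q$. The cone $P=\mathbb R_+(Q-h^*)$ lies in $\ker\xi$. It is convex and weak\* closed, because $Q-h^*$ is convex, compact and does not contain $0$. Let

$$C=\{u\mid\langle p^*,u\rangle\le0\ \text{for all }p^*\in P\},\qquad H=\{u\mid\langle h^*,u\rangle\le0\}.$$

If $u\in C\cap H$, then $\langle q^*,u\rangle\le\langle h^*,u\rangle\le0$ for all $q^*\in Q$. By symmetry every $z_n^*$ vanishes at $u$, and hence so does $x^*$. Therefore $x^*\in\partial(\delta_C+\delta_H)(0)$.

By the bipolar theorem, $\partial\delta_C(y)\subset P$ and $\partial\delta_H(z)\subset\mathbb R_+h^*$ for all $y,z$. All the sums in question thus lie in the $\tau$-closed hyperplane $\ker\xi$, which does not contain $x^*$. □

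## 3. Fuzzy sum rules

In this section the functions need not be convex. We begin with a composition $F\circ A$, where $A:X\to Y$ is a bounded linear operator and $F$ is lsc on $Y$. Here $\partial F$ may be any subset of $Y\times Y^*$ with the usual trustworthiness property:

**(T)** If $h$ is convex and Lipschitz and $F+h$ has a finite local minimum at $\bar y$, then for every $\sigma>0$ there are $(y,y^*)\in\partial F$ and $(w,w^*)\in\partial h$ such that

$$y,w\in B_\sigma(\bar y),\qquad|F(y)-F(\bar y)|\le\sigma,\qquad\|y^*+w^*\|\le\sigma.$$

For convex $F$ and the convex subdifferential, (T) holds with $y=w=\bar y$ by the Moreau–Rockafellar theorem. This is the only case needed in Section 4. Property (T) also holds for the Fréchet subdifferential of any lsc function on an Asplund space [6]. Other examples are listed in [13, Section 6].

When $F(Ax)$ is finite, set

$$\Delta_K(x,x^*)=\lim_{\delta\searrow0}\ \sup\{\langle x^*,u\rangle-F(y)+F(Ax)\mid u\in K,\ \|y-A(x+u)\|\le\delta\}.$$

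Sums correspond to the choice

$$Y=X^k,\quad\|y\|=\sum_i\|y_i\|,\quad Au=(u,\dots,u),\quad F(y)=\sum_if_i(y_i),\quad\partial F(y)=\prod_i\partial f_i(y_i).\tag{7}$$

In that case the defect is the one in (4). Property (T) then holds for lsc convex $f_i$, and also for arbitrary lsc $f_i$ if $X$ is Asplund and $\partial=\partial^F$.

**Theorem 3.1.** *Let $F$ be lsc, finite at $Ax$, and satisfy* (T). *Let $K\subset X$ be a disc and let $x^*\in X^*$ satisfy*

$$\liminf_{r\searrow0}\frac{\Delta_{rK}(x,x^*)}{r}=0.\tag{8}$$

*Then there are a profile $D$ and, for every sufficiently large real $\lambda$, points $z_\lambda\in X$ and $(y_\lambda,y^*_\lambda)\in\partial F$ such that*

$$\|y_\lambda^*\|\le\lambda,\qquad\|y_\lambda-Az_\lambda\|\le D(\lambda),$$

*and the four quantities*

$$\|z_\lambda-x\|,\quad|F(y_\lambda)-F(Ax)|,\quad p_K(A^*y_\lambda^*-x^*),\quad|\langle A^*y_\lambda^*,z_\lambda-x\rangle|\tag{9}$$

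*tend to $0$ as $\lambda\to\infty$.*

**Proof.** After a translation we may assume that $x=0$ and $F(0)=0$. Let $R\ge1$ bound $\|u\|$, $\|Au\|$ and $|\langle x^*,u\rangle|$ for $u\in K$. Denote by $|\cdot|_K$ the Minkowski gauge of $K$. Since $K$ is closed, for $t>0$ we have $u\in tK$ if and only if $|u|_K\le t$.

Fix $\varepsilon\in(0,1]$. Choose $\rho\in(0,\varepsilon]$ such that $F\ge-\varepsilon/2$ on $B_\rho(0)$. By (8), there are $r\in(0,\rho/(4R)]$ and $\delta>0$ such that

$$\langle x^*,u\rangle-F(y)\le\varepsilon r/8\quad\text{whenever }u\in rK\text{ and }\|y-Au\|\le\delta.\tag{10}$$

*Step 1: an integrable bound for approximate minimizers.* For $\lambda\ge0$ put

$$q_\lambda(y,u)=\lambda\|y-Au\|-\langle x^*,u\rangle+\frac\varepsilon2|u|_K,$$

$$m(\lambda)=\inf\{F(y)+q_\lambda(y,u)\mid y\in B_\rho(0),\ u\in rK\}.$$

The function $m$ is concave and nondecreasing, and $-\varepsilon\le m\le0$. Hence

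$$E(\lambda)=m(\lambda)-m(\lambda-1)+\lambda^{-2}\qquad(\lambda\ge1)$$

is positive and nonincreasing. It is integrable, because

$$\int_1^N\big(m(\lambda)-m(\lambda-1)\big)\,d\lambda=\int_{N-1}^Nm-\int_0^1m\le\varepsilon.$$

Call $(y,u)\in B_\rho(0)\times rK$ a *$\lambda$-pair* if $F(y)+q_\lambda(y,u)\le m(\lambda)+\lambda^{-2}$. Subtracting the inequality $F(y)+q_{\lambda-1}(y,u)\ge m(\lambda-1)$ shows that every $\lambda$-pair satisfies

$$\|y-Au\|\le E(\lambda).\tag{11}$$

From now on, let $\lambda$ be so large that $E(\lambda)\le\min(\delta,\rho/4,\varepsilon r/8)$. In particular $\lambda^{-2}\le\varepsilon r/8$. Every $\lambda$-pair then satisfies

$$\|y\|\le\rho/2,\qquad|F(y)|\le\varepsilon/2,\qquad|u|_K\le r/2.\tag{12}$$

Indeed, $\|y\|\le rR+E(\lambda)\le\rho/2$. Since $m\le0$, we have $-\varepsilon/2\le F(y)\le\lambda^{-2}+rR\le\varepsilon/2$. Finally, (10) and (11) give

$$\frac\varepsilon2|u|_K\le\lambda^{-2}+\langle x^*,u\rangle-F(y)\le\frac{\varepsilon r}4.$$

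*Step 2: subgradients.* Fix such a $\lambda$, and choose $\sigma>0$ with

$$2\sigma\le\lambda^{-2},\qquad2\sigma R+\frac{2(2\lambda+1)\sigma}r\le\frac\varepsilon2.$$

The function $h(y)=\inf_{u\in rK}q_\lambda(y,u)$ is finite, convex and $\lambda$-Lipschitz on $Y$. The infimum of $F+h$ on $B_\rho(0)$ is $m(\lambda)$.

Ekeland's principle [5] gives $\bar y\in B_\rho(0)$ that satisfies $(F+h)(\bar y)\le m(\lambda)+\sigma$ and minimizes $F+h+\sigma\|\cdot-\bar y\|$ on this ball. Choose $u\in rK$ with $q_\lambda(\bar y,u)\le h(\bar y)+\sigma$. Then $(\bar y,u)$ is a $\lambda$-pair, so by (12) the point $\bar y$ is interior to the ball.

Apply (T) to $h+\sigma\|\cdot-\bar y\|$, and use the sum rule for continuous convex functions. We obtain $(y,y^*)\in\partial F$ and $(w,w^*)\in\partial h$ with

$$y,w\in B_\sigma(\bar y),\qquad|F(y)-F(\bar y)|\le\sigma,\qquad\|y^*+w^*\|\le2\sigma.$$

Since $\|w^*\|\le\lambda$, it follows that

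$$\|y^*\|\le\lambda+1,\qquad\|y-Au\|\le2E(\lambda),\qquad|F(y)|\le\varepsilon,\qquad\|u\|\le\varepsilon.$$

Let $v\in(r/2)K$. By (12), $u+v\in rK$, and so

$$h(\bar y+Av)\le q_\lambda(\bar y+Av,u+v)\le h(\bar y)+\sigma-\langle x^*,v\rangle+\frac{\varepsilon r}4.$$

On the other hand,

$$\langle w^*,Av\rangle\le h(w+Av)-h(w)\le h(\bar y+Av)-h(\bar y)+2\lambda\sigma.$$

Combining these inequalities and taking the supremum over $v$, we get

$$p_K(A^*w^*+x^*)\le\frac\varepsilon2+\frac{2(2\lambda+1)\sigma}r.$$

As $p_K(A^*(y^*+w^*))\le2\sigma R$, we conclude that $p_K(A^*y^*-x^*)\le\varepsilon$. Consequently

$$|\langle A^*y^*,u\rangle|\le\frac r2(\varepsilon+R)\le\varepsilon.$$

Now take $z=u$ and replace $\lambda$ by $\lambda-1$. For all large $\lambda$ we have found $(z,y,y^*)$ with $\|y^*\|\le\lambda$ and $\|y-Az\|\le2E(\lambda-1)$, for which the quantities (9) are at most $\varepsilon$.

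*Step 3: letting $\varepsilon$ tend to zero.* Let $D_n(\lambda)$ be the function $2E(\lambda-1)$ obtained for $\varepsilon=1/n$. Choose $2\le t_1<t_2<\cdots\to\infty$ such that the conclusion of Step 2 for $\varepsilon=1/n$ holds on $[t_n,\infty)$ and

$$t_nD_n(t_n)+\int_{t_n}^\infty D_n\le2^{-n}.$$

Then $D(\lambda)=\sum_nD_n(\max(\lambda,t_n))$ is a profile. For $\lambda\in[t_n,t_{n+1})$, use the points constructed with $\varepsilon=1/n$. □

The theorem supplies points for every large $\lambda$. We can therefore choose $\lambda$ to suit a given coupling function.

**Corollary 3.2.** *Let $f_1,\dots,f_k$ be lsc and finite at $x$, and suppose that* (T) *holds in the setting* (7).

(a) *If* (8) *holds for a disc $K$, there are a profile $D$ and pairs $(x_{i,\lambda},x^*_{i,\lambda})\in\partial f_i$, defined for all large $\lambda$, with $\ell_\lambda\le\lambda$ and $d_\lambda\le D(\lambda)$. As $\lambda\to\infty$, they satisfy* (i), (iii) *and $p_K(s^*_\lambda-x^*)\to0$.*

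(b) *If* (8) *holds for every $K$ in a bornology $\beta$, then $x^*\in L^\Phi_{\tau_\beta}(x)$ for every Osgood coupling $\Phi$. If* (8) *holds for $K=B$, the same conclusion holds for the norm topology, with sequences in place of nets.*

**Proof.** (a) Apply Theorem 3.1, and let $x_{i,\lambda}$ and $x^*_{i,\lambda}$ be the components of $y_\lambda$ and $y^*_\lambda$. Then $\|y^*_\lambda\|=\ell_\lambda$, $A^*y_\lambda^*=s^*_\lambda$, and

$$d_\lambda\le\sum_i\|x_{i,\lambda}-z_\lambda\|\le D(\lambda).$$

Thus $x_{i,\lambda}\to x$. Each $f_i$ is lsc and $\sum_if_i(x_{i,\lambda})\to\sum_if_i(x)$, so (i) holds. Property (iii) follows from $d_\lambda\ell_\lambda\le\lambda D(\lambda)\to0$ and

$$|\langle s^*_\lambda,x_{i,\lambda}-x\rangle|\le k\lambda D(\lambda)+|\langle s_\lambda^*,z_\lambda-x\rangle|.$$

(b) Fix $K\in\beta$ and an integer $n\ge1$, and take the pairs given by (a). The function $D$ is integrable, whereas $\omega_{1/n}$ is bounded and not integrable. Hence there are arbitrarily large $\lambda$ with $D(\lambda)<\omega_{1/n}(\lambda)$. For these values,

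$$\Phi(d_\lambda,\ell_\lambda)\le\Phi(D(\lambda),\lambda)\le1/n.$$

Choose one so large that $p_K(s^*_\lambda-x^*)$ and all the errors in (i) and (iii) are at most $1/n$. The chosen pairs form nets indexed by $(K,n)\in\beta\times\mathbb N$, and these nets satisfy (i)–(iv). For the last assertion, keep $K=B$ fixed. □

It remains to verify (8). Following [11], a family $\{g_1,\dots,g_n\}$ is *decouplable at $x$* if, for all small $r>0$,

$$\lim_{\delta\searrow0}\ \inf_{B_{r+\delta}(x)}\sum_ig_i=\lim_{\delta\searrow0}\ \inf\Big\{\sum_ig_i(y_i)\ \Big|\ y_i\in B_{r+\delta}(x),\ \operatorname{diam}(y_1,\dots,y_n)\le\delta\Big\}.\tag{13}$$

One says that $\{f_1,\dots,f_k,X^*\}$ is decouplable at $x$ if $\{f_1,\dots,f_k,v^*\}$ is so for every $v^*\in X^*$.

**Proposition 3.3.** *Let $F$ be lsc and let $x^*\in\partial^F(F\circ A)(x)$. Then* (8) *holds in each of the following cases:*

- (a) *$K$ is norm compact;*
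- (b) *$K$ is weakly compact and $F$ is weakly sequentially lsc;*
- (c) *in the setting* (7), *$K=B$ and $\{f_1,\dots,f_k,-x^*\}$ is decouplable at $x$.*

**Proof.** (a), (b) Fix $r>0$. Choose $u_n\in rK$ and $y_n\in Y$ with $\|y_n-A(x+u_n)\|\to0$ and

$$\langle x^*,u_n\rangle-F(y_n)+F(Ax)\to\Delta_{rK}(x,x^*).$$

A subsequence of $(u_n)$ converges to some $u\in rK$. The convergence is in norm in case (a), and weak in case (b), by the Eberlein–Šmulian theorem. Along this subsequence, $y_n\to A(x+u)$ in the same sense. Lower semicontinuity yields

$$\Delta_{rK}(x,x^*)\le\sup_{u\in rK}\big(\langle x^*,u\rangle-F(A(x+u))+F(Ax)\big).$$

The right-hand side is $o(r)$, because $x^*$ is a Fréchet subgradient and $K$ is bounded.

(c) Put $c=\sum_if_i(x)-\langle x^*,x\rangle$, and consider (13) for $\{f_1,\dots,f_k,-x^*\}$. The left-hand side is at least $c-o(r)$. Every tuple $(y_1,\dots,y_k,x+u)$ admitted in the definition of $\Delta_{rB}$ is admitted on the right-hand side. That side is therefore at most $c-\Delta_{rB}(x,x^*)$. □

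**Remark 3.4.** For lsc functions satisfying (T) in the setting (7), and for any Osgood coupling $\Phi$, we have proved that

$$\partial^F\Big(\sum_if_i\Big)(x)\subset L^\Phi_\tau(x).$$

Here $\tau$ may always be the topology of uniform convergence on compact sets. It may be $\mu^*$ if the functions are weakly sequentially lsc, and the norm topology if $\{f_1,\dots,f_k,X^*\}$ is decouplable at $x$. Under (T), this sharpens both nonconvex rules quoted in [11, Section 3]. For the norm topology, some assumption beyond lower semicontinuity is needed [19].

**Remark 3.5.** Decoupling by penalization, followed by a variational principle, is the standard way to prove fuzzy rules [2, 12, 13]. For estimate (2) in the nonconvex setting, see Borwein and Zhu [2]. Comparing penalized infima at two values of the parameter is a familiar device in the theory of viscosity solutions [4, Section 3]. The idea of selecting good parameters from the integrability of the derivative of a monotone value function is Struwe's monotonicity trick [15]. Step 1 and Corollary 3.2(b) adapt that idea to subdifferential calculus.

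## 4. Sum formulas

### 4.1. Mackey fuzzy sum formula

Our main theorem identifies the bornologies and the coupling functions for which no qualification condition is needed.

**Theorem 4.1.** *Let $X\ne\{0\}$ be a Banach space, $\beta$ a bornology and $\Phi$ a coupling function. The following are equivalent:*

(a) *For every finite family $f_1,\dots,f_k$ of lsc convex functions on $X$ whose domains have a common point, and for every $x\in X$,*

$$\partial\Big(\sum_{i=1}^kf_i\Big)(x)=L^\Phi_{\tau_\beta}(x).\tag{14}$$

(b) *Assertion* (a) *holds for $k=2$.*

(c) *Every member of $\beta$ is weakly compact, and $\Phi$ is an Osgood coupling.*

*In particular,* (14) *holds for the Mackey topology and every Osgood coupling.*

**Proof.** Clearly (a) implies (b). Propositions 2.3 and 2.4(a) show that (b) implies (c).

Assume (c). The inclusion "$\supset$" is Proposition 2.1. Conversely, let $x^*\in\partial(\sum_if_i)(x)$. The function $F$ in (7) is lsc and convex, so it is weakly lsc and satisfies (T). By Proposition 3.3(b), condition (8) holds for every $K\in\beta$. Corollary 3.2(b) gives $x^*\in L^\Phi_{\tau_\beta}(x)$. □

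**Corollary 4.2.** *Let $X\ne\{0\}$ be separable, let $\tau$ be a locally convex topology between $w^*$ and the norm topology, and let $\Phi$ be a coupling function. The formula $\partial(\sum_if_i)(x)=L^\Phi_\tau(x)$ holds for all families and points as in Theorem 4.1 if and only if $\tau$ is coarser than $\mu^*$ and $\Phi$ is an Osgood coupling.*

**Proof.** Sufficiency follows from Theorem 4.1 and Proposition 2.1. Necessity follows from Propositions 2.3 and 2.4(b). □

We leave open whether separability can be removed from this corollary.

**Remark 4.3.** Theorem 4.1 of [11] is formula (14) for $w^*$ and $\Phi(s,t)=st$. Corollary 4.4 of [11] is the formula for reflexive $X$, the topology $\mu^*$ and the same $\Phi$.

In the Hiriart-Urruty–Phelps formula [10], passing from $w^*$ to $\mu^*$ is automatic, because the sets being closed are convex. This argument does not apply directly to (14), since the sums of exact subgradients subject to our constraints need not form convex sets.

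Compositions, which are treated in [18], admit the same improvement. Let $F$ be lsc and convex, let $x^*\in\partial(F\circ A)(x)$, and let $\Phi$ be an Osgood coupling. Theorem 3.1, Proposition 3.3(b) and the choice of $\lambda$ made in Corollary 3.2(b) give nets $z_\nu\to x$ and $(y_\nu,y^*_\nu)\in\partial F$ with $y_\nu\to Ax$, $F(y_\nu)\to F(Ax)$ and

$$A^*y_\nu^*\xrightarrow{\mu^*}x^*,\qquad\langle y^*_\nu,y_\nu-Ax\rangle\to0,\qquad\Phi(\|y_\nu-Az_\nu\|,\|y^*_\nu\|)\to0.$$

### 4.2. Strong fuzzy sum formula

A particular family may admit a topology finer than $\mu^*$. The next theorem shows that imposing an Osgood coupling never shrinks the closure.

**Theorem 4.4.** *Let $f_1,\dots,f_k$ be lsc convex functions on a Banach space, all finite at $x$. For every bornology $\beta$ and every Osgood coupling $\Phi$,*

$$L^\Phi_{\tau_\beta}(x)=L^+_{\tau_\beta}(x)=L^d_{\tau_\beta}(x)=\{x^*\in X^*\mid\Delta_K(x,x^*)=0\ \text{for all }K\in\beta\}.$$

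*In particular,* (1) *holds at $x$ for the norm topology if and only if*

$$\Delta_B(x,x^*)=0\quad\text{for all }x^*\in\partial\Big(\sum_if_i\Big)(x).\tag{15}$$

*In that case, every subgradient of the sum at $x$ is obtained from sequences satisfying* (i)–(iv) *for the norm topology.*

**Proof.** By Proposition 2.1, each of the four sets is contained in the next. If $\Delta_K(x,x^*)=0$, then $\Delta_{rK}(x,x^*)=0$ for $0<r\le1$, so (8) holds. Corollary 3.2(b) shows that the last set is contained in the first.

For the norm topology, the necessity of (15) is now immediate. Its sufficiency, and the assertion about sequences, follow from Corollary 3.2(b) with $K=B$. □

**Corollary 4.5.** *In the setting of Theorem 4.4, suppose that $X$ is reflexive or that $\{f_1,\dots,f_k,X^*\}$ is decouplable at $x$. Then* (14) *holds at $x$ for the norm topology and every Osgood coupling, with sequences in place of nets.*

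**Proof.** Apply Proposition 3.3(b) or (c) with $K=B$, then Corollary 3.2(b) and Proposition 2.1. □

**Remark 4.6.** Correa, Hantoute and López [3, Theorem 5] characterize, for two functions, the validity at all points of a sequential norm formula. Their criterion is the identity $(f_1+f_2)^{**}=f_1^{**}+f_2^{**}$ on $X^{**}$. Condition (15) is a pointwise counterpart stated in $X$. Their formula contains no estimate of type (2). Their sequences do satisfy (d), so Theorem 4.4 adds (2) and any Osgood coupling to their conclusion.

The decoupling hypothesis of [11, Theorem 4.3] is strictly stronger than (15). In $c_0\times\mathbb R$ with the maximum norm, consider the indicator functions of

$$C=\{(z,s)\mid|z_n-z_{n+1}|\le2^{-n}+s\ \text{for all }n\ge1\},\qquad H=\{(z,s)\mid s\le0\}.$$

We have $C\subset\{s\ge0\}$, and $C\cap H$ contains $(\pm2^{-n}e_n,0)$ for every unit vector $e_n$. Hence

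$$\partial(\delta_C+\delta_H)(0)=\{0\}\times\mathbb R=\partial\delta_C(0)+\partial\delta_H(0),$$

and (15) holds at $0$.

Now let $v^*(z,s)=\sum_n2^{-n}z_n$, and consider (13) for $\{\delta_C,\delta_H,-v^*\}$. On $C\cap H$ we have $|z_n|\le2^{1-n}$, so the left-hand side is at least $-\sum_n2^{-n}\min(r,2^{1-n})>-r$. With $z^N_n=r\max(1-n/N,0)$, we have $(z^N,r/N)\in C$, $(z^N,0)\in H$ and $v^*(z^N,0)\to r$. The right-hand side is therefore at most $-r$, and (13) fails for every $r>0$.

### 4.3. Quantitative sum formula

We finally ask how small the errors can be when the subgradients have norm at most $\lambda$. The diameter is always bounded by an integrable function of $\lambda$, but no such function works for all families. There is no universal rate for the errors in (i) and (ii) either.

**Theorem 4.7.** (a) *Let $f_1,\dots,f_k$ be lsc convex functions on a Banach space, finite at $x$. Let $x^*\in\partial(\sum_if_i)(x)$, and let $K$ be a weakly compact disc. There are a profile $D$ and pairs $(x_{i,\lambda},x^*_{i,\lambda})\in\partial f_i$, defined for all large $\lambda$, such that*

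$$\max_i\|x^*_{i,\lambda}\|\le\lambda,\qquad\operatorname{diam}(x_{1,\lambda},\dots,x_{k,\lambda})\le D(\lambda).$$

*As $\lambda\to\infty$, they satisfy* (i), (iii) *and $p_K(s^*_\lambda-x^*)\to0$.*

(b) *Let $D$ be a profile, and let $\kappa:(0,\infty)\to(0,\infty)$ tend to $0$ at infinity. There are lsc convex functions $f_1,f_2$ on Euclidean $\mathbb R^3$, with $0\in\partial(f_1+f_2)(0)$, that have the following property for all large $\lambda$. If $(x_i,x_i^*)\in\partial f_i$, $\|x_1^*\|\le\lambda$ and $\|x_1^*+x_2^*\|\le1/2$, then*

$$\|x_1-x_2\|\ge D(\lambda),\qquad\min\big(\|x_1\|,\ |f_1(x_1)-f_1(0)|,\ \|x_1^*+x_2^*\|\big)\ge\kappa(\lambda).$$

**Proof.** (a) Combine Proposition 3.3(b) and Corollary 3.2(a).

(b) We may assume that $\kappa$ is a convex decreasing bijection of $(0,\infty)$ onto itself. To see this, put $t_0=0$ and choose $t_1>0$ and $t_{n+1}\ge2t_n$ so that $\kappa\le2^{-n-1}$ on $[t_n,\infty)$ for $n\ge1$. Interpolate the values $2^{-n}$ at the points $t_n$ linearly, and add $1/t$. The result has the stated properties and majorizes $\kappa$ on $[t_1,\infty)$.

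Let $g$ be given by Lemma 2.2 for $D$, and set

$$\gamma(b)=\int_0^{\max(b,0)}\frac{dv}{2\kappa^{-1}(v)}.$$

The function $\gamma$ is convex and $C^1$, and it is positive exactly for $b>0$.

Let $\psi$ be the support function of the closed convex set $S=\{(-t,\eta)\mid t>0,\ \eta\ge\kappa(t)\}$. Its domain is $\{(s,c)\mid s\ge0,\ c\le0\}$. On this domain $\psi\le0$ and $\psi(0,c)=0$. All subgradients of $\psi$ belong to $S$. Define

$$f_1(s,b,c)=g(s)-b+\delta_{\{s\ge\gamma(b)\}}(s,b)+\psi(s,c),\qquad f_2=\delta_{\{s=0\}}.$$

The sum equals $-b$ on $\{s=0,\ b\le0,\ c\le0\}$ and is infinite elsewhere. Thus $0\in\partial(f_1+f_2)(0)$.

All the terms of $f_1$ are continuous at $(1,-1,-1)$, so the exact sum rule applies to them. If $x_1=(s,b,c)$ and $x_1^*\in\partial f_1(x_1)$, it follows that $s>0$ and

$$x_1^*=\big(g'(s)-\alpha-t,\ \alpha\gamma'(b)-1,\ \eta\big)\quad\text{with }\alpha\ge0,\ (-t,\eta)\in S.$$

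Also, $x_2$ has first coordinate $0$, and $x_2^*\in\mathbb R\times\{0\}\times\{0\}$.

The bound $\|x_1^*\|\le\lambda$ forces each of $|g'(s)|$, $\alpha$ and $t$ to be at most $\lambda$. Hence

$$\|x_1-x_2\|\ge s>D(|g'(s)|)\ge D(\lambda),\qquad\|x_1^*+x_2^*\|\ge\eta\ge\kappa(t)\ge\kappa(\lambda).$$

The bound $\|x_1^*+x_2^*\|\le1/2$ gives $\alpha\gamma'(b)\ge1/2$. Therefore $b>0$ and $\kappa^{-1}(b)\le\alpha\le\lambda$, that is, $b\ge\kappa(\lambda)$. Since $\|x_1\|\ge b$ and $f_1(x_1)-f_1(0)\le-b$, the remaining two estimates follow. □

## References

[1] H. Attouch, J.-B. Baillon, M. Théra: Variational sum of monotone operators, J. Convex Anal. 1 (1994) 1–29.

[2] J. M. Borwein, Q. J. Zhu: Viscosity solutions and viscosity subderivatives in smooth Banach spaces with applications to metric regularity, SIAM J. Control Optim. 34 (1996) 1568–1591.

[3] R. Correa, A. Hantoute, M. A. López: Convex regularization and subdifferential calculus, arXiv:2410.01436.

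[4] M. G. Crandall, H. Ishii, P.-L. Lions: User's guide to viscosity solutions of second order partial differential equations, Bull. Amer. Math. Soc. 27 (1992) 1–67.

[5] I. Ekeland: On the variational principle, J. Math. Anal. Appl. 47 (1974) 324–353.

[6] M. Fabian: Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss, Acta Univ. Carolin. Math. Phys. 30 (1989) 51–56.

[7] M. Fabian, A. Y. Kruger, P. Mehlitz: Fuzzy multiplier, sum and intersection rules in non-Lipschitzian settings: decoupling approach revisited, J. Math. Anal. Appl. 532 (2024) 127985.

[8] A. Grothendieck: Critères de compacité dans les espaces fonctionnels généraux, Amer. J. Math. 74 (1952) 168–186.

[9] A. Hantoute, A. Y. Kruger, M. A. López: Optimality conditions and subdifferential calculus for infinite sums of functions, arXiv:2409.00573.

[10] J.-B. Hiriart-Urruty, R. R. Phelps: Subdifferential calculus using ε-subdifferentials, J. Funct. Anal. 118 (1993) 154–166.

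[11] F. Jules, M. Lassonde: Formulas for subdifferentials of sums of convex functions, J. Convex Anal. 9 (2002) 519–533.

[12] M. Lassonde: First-order rules for nonsmooth constrained optimization, Nonlinear Anal. 44 (2001) 1031–1056.

[13] M. Lassonde: Subdifferential stability and subdifferential sum rules, arXiv:1812.11464.

[14] J.-P. Penot: Subdifferential calculus without qualification assumptions, J. Convex Anal. 3 (1996) 207–219.

[15] M. Struwe: The existence of surfaces of constant mean curvature with free boundaries, Acta Math. 160 (1988) 19–64.

[16] L. Thibault: A generalized sequential formula for subdifferentials of sums of convex functions defined on Banach spaces, in: Recent Developments in Optimization, Lecture Notes in Econ. and Math. Systems 429, Springer, Berlin (1995) 340–345.

[17] L. Thibault: Sequential convex subdifferential calculus and sequential Lagrange multipliers, SIAM J. Control Optim. 35 (1997) 1434–1444.

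[18] L. Thibault: Limiting convex subdifferential calculus with applications to integration and maximal monotonicity of subdifferential, in: Constructive, Experimental and Nonlinear Analysis, CMS Conf. Proc. 27, Amer. Math. Soc., Providence (2000) 279–289.

[19] J. Vanderwerff, Q. J. Zhu: A limiting example for the local "fuzzy" sum rule in nonsmooth analysis, Proc. Amer. Math. Soc. 126 (1998) 2691–2697.
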